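\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\relu}{\mathsf{ReLU}}
\newcommand{\sgn}{\mathsf{sign}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\cor}{\mathsf{cor}}
\newcommand{\poly}{\mathsf{poly}}
\allowdisplaybreaks

\title{Optimal Gaussian Lifts of Parity and the Limits of\\ Parity-Based Hardness for Learning a ReLU}
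\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how well the Boolean cube can be embedded in Gaussian space when the aim is to make parities correlate with ReLUs. A \emph{lift} is an arbitrary coupling of a uniform $\vb\in\{\pm1\}^n$ with a standard Gaussian vector $\vx$ of any dimension $d$. We show:
\begin{itemize}
\item Under every lift with $n\ge 2k$, a typical parity on $k$ bits has correlation $2^{-\Omega(k)}$ with every ReLU, every halfspace, and every cosine $\cos(\vv\cdot\vx+\phi)$ of any frequency.
\item As $n\to\infty$, the best correlation with a cosine that lifts can achieve tends to exactly $(2/\pi)^k$. For ReLUs it is $(2/\pi)^k$ up to a factor $\poly(k)$. These rates are achieved by storing each bit in a square wave.
\item A reduction that builds each Gaussian example from $O(\log(1/\epsilon))$ noisy parity examples, and that works for at least an $\epsilon$ fraction of the parities, cannot prove a lower bound beyond $(d/\epsilon)^{O(\log(1/\epsilon))}$ for learning a ReLU or a halfspace to error $\opt+\epsilon$.
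\end{itemize}
The $d^{\Omega(\log(1/\epsilon))}$ lower bounds of Klivans and Kothari \cite{KK14} and of Goel, Karmalkar and Klivans \cite{GKK19} use the lift $b_j=\sgn(x_j)$. Their exponent is therefore optimal among all such reductions, even computationally unbounded ones.
\end{abstract}

\section{Introduction}
In agnostic ReLU regression with Gaussian marginals, a learner sees examples $(\vx,y)$ with $\vx\sim N(0,I_d)$ and arbitrary bounded labels. It must come within $\epsilon$ of $\opt$, the smallest square loss of a function $\relu(\vw\cdot\vx)=\max(0,\vw\cdot\vx)$ with $\|\vw\|\le1$. The first evidence that this is hard was given by Goel, Karmalkar and Klivans \cite{GKK19}, who adapted an argument of Klivans and Kothari \cite{KK14} for halfspaces. They take a point $\vb\in\{\pm1\}^n$, labeled by a noisy parity on $k$ unknown bits, and replace it by a Gaussian vector with sign pattern $\vb$. Under this \emph{Gaussian lift} some ReLU has correlation $2^{-O(k)}$ with the parity. Accuracy $\epsilon$ thus reveals parities of size about $\log(1/\epsilon)$. If noisy parities need time $n^{\Omega(k)}$, then ReLUs need time $d^{\Omega(\log(1/\epsilon))}$.

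The logarithm comes from the lift. On the cube itself, parity on an odd number $k$ of bits has correlation $\Theta(k^{-1/2})$ with majority. Moreover, signs are only one way to store bits in a Gaussian vector. One could use low-order digits, spread each bit over many coordinates, pass through an error-correcting code, or choose $\vx$ by exhaustive search. An efficient scheme that kept correlation $1/\poly(k)$ would turn the parity assumption into a lower bound of $d^{(1/\epsilon)^{\Omega(1)}}$. Bounds of that strength are known under lattice assumptions \cite{DKR23,Tie23}. We therefore ask: \emph{what is the best Gaussian lift?}

\subsection{Our Results}
We place no restriction on the lift, and the ReLU may depend on the parity in any way. All of our results are unconditional. The first says that an exponential loss is unavoidable.

\begin{theorem}[Informal version of Theorem \ref{thm:exp}]\label{thm:inf1}
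Let $n\ge2k$. Under any lift, a typical parity on $k$ bits has correlation at most $2^{-\Omega(k)}$ with every ReLU, halfspace and cosine.
\end{theorem}

This includes dense parities, with $k=n/2$. By linearity, a network with one hidden layer needs total weight $2^{\Omega(k)}$ to have constant correlation with a typical lifted parity. On the cube, polynomial weight suffices to compute the parity exactly.

When $k$ is fixed and $n$ grows, we find the exact base of the exponential.

\begin{theorem}[Informal version of Corollary \ref{cor:sharp}]\label{thm:inf2}
As $n\to\infty$, the supremum over lifts of the average correlation of a $k$-bit parity with its best cosine tends to $(2/\pi)^k$. For ReLUs the supremum lies between $\Omega(k^{-2})(2/\pi)^k$ and $O(k^2)(2/\pi)^k$.
\end{theorem}

The lower bound uses the lift $b_j=\sgn(\sin(Tx_j))$. The correlation lemma of \cite{GKK19} gives the base $\sqrt{2/(e\pi)}\approx0.484$. Theorem \ref{thm:inf2} raises this to $2/\pi\approx0.637$ and shows that no lift does better.

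A reduction can do more than apply a lift. It can look at the labels and change them, combine several examples into one, discard examples, and change the dimension. Our last result allows all of these.

\begin{theorem}[Informal version of Theorem \ref{thm:red}]
Suppose a reduction builds each Gaussian example from $O(\log(1/\epsilon))$ examples of a noisy $k$-bit parity on $n$ variables. Suppose also that no single ReLU has error at most $\opt+\epsilon$ for more than a $1-\epsilon$ fraction of the parities. Then $k=O(\log(1/\epsilon))$ and $n\le d\cdot\poly(1/\epsilon)$. The same holds for halfspaces.
\end{theorem}

At a constant noise rate, such a parity problem can be solved by brute force in time $(d/\epsilon)^{O(\log(1/\epsilon))}$. The reduction cannot transfer more hardness than that.

\subsection{Our Techniques}
\paragraph{Exponential Loss.} Write $\chi_S$ for the parity on $S$. Fourier inversion reduces ReLUs and halfspaces to waves, so suppose that each $\chi_S(\vb)$ correlates with some $e^{\ii\vv_S\cdot\vx}$. A fourth moment computation shows that the map $S\mapsto\vv_S$ approximately preserves many linear relations over $\F_2$. But $\R^d$ has no elements of order two, and we deduce that many of the $\vv_S$ lie in one small ball. The radius and the density do not depend on $d$. Inside a ball the waves are close to polynomials of low degree, up to a common phase. Hypercontractivity then shows that they can imitate the pattern $(\chi_S(\vb))_S$ only when $\vb$ lies in a small fixed set.

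The use of characteristic two is essential. Rounding $Tx_j \bmod 1$ to one of $q\ge\sqrt k$ values, for large $T$, gives nearly uniform symbols in $\mathbb Z_q$. The sum of $k$ of them, viewed as a $q$th root of unity, has constant correlation with a wave.

\paragraph{The Optimal Constant.} A lift need not have any symmetry, but Ramsey's theorem finds a large family of sets $S$ on which the phases $e^{\ii\vv_S\cdot\vx}$ are nearly exchangeable. On this family, $\vv_S\cdot\vx$ can be replaced by a sum of independent Gaussians, one for each subset of $S$. The variances are unbounded, so this replacement is carried out modulo $2\pi$. The terms for subsets of size two or more are too numerous for $\vb$ to control. The singleton terms act like a coordinatewise lift, and each of them costs a factor $2/\pi$.

\subsection{Related Work}
The closest works are \cite{KK14,GKK19}, which prove lower bounds on the correlation under the sign lift. Diakonikolas, Kane and Ren \cite{DKR23} remark that the instances of \cite{KK14} can be solved in time $d^{O(\log(1/\epsilon))}$. That remark concerns one reduction, and we know of no earlier result on arbitrary lifts. The reduction from parity to halfspaces on the cube is due to Kalai et al.\ \cite{KKMS08}. Variants of the sign lift give hardness for networks with at least two hidden layers \cite{DV21,CGKM22}.

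Lower bounds of the form $d^{(1/\epsilon)^{\Omega(1)}}$ hold for statistical query algorithms \cite{DKZ20,GGK20,DKPZ21}. For suitable ranges of $\epsilon$ they hold for all algorithms, assuming that Learning with Errors (LWE) is subexponentially hard \cite{DKR23,Tie23,HJ26}. These reductions pass through continuous LWE \cite{BRST21,GVV22}, and our square wave echoes the periodic labels that they use. In the other direction, a ReLU with error $O(\opt)+\epsilon$ can be found in polynomial time \cite{DGKKS20}, and one with error $\opt+\epsilon$ in time $d^{\poly(1/\epsilon)}$ \cite{DKKTZ21}.

Sanders \cite{San18} proved that an injection from $\F_2^k$ to $\mathbb Z/p\mathbb Z$ satisfies only an exponentially small fraction of the homomorphism equations. Lemma \ref{lem:rigid} is a metric analogue in which the equations hold only approximately. It follows his plan of combining a Balog--Szemer\'edi--Gowers argument with dilation by two, and its path counting is that of Gowers \cite{Gow98}. Claim \ref{claim:sample} is a form of the principle that sampling preserves entropy rate \cite{NZ96}. The canonical arrays of Section \ref{sec:sharp} are the classical Gaussian examples of exchangeable arrays \cite{Kal05}.

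\section{Preliminaries}
Let $\chi_S(\vb)=\prod_{j\in S}b_j$. We write $\E_S$ for the average over all $k$-subsets of $[n]$, and $g$ for a standard normal variable. The letters $C$ and $c$, and asymptotic notation, stand for absolute constants unless we say otherwise. Let $\calF$ consist of the functions $\relu(\vw\cdot\vx+a)$ with $\|\vw\|\le1$ and $|a|\le1$, together with all halfspaces $\sgn(\vw\cdot\vx+a)$. Put $\err_\D(f)=\E_{(\vx,y)\sim\D}(f(\vx)-y)^2$ and $\opt_\D(\calC)=\inf_{f\in\calC}\err_\D(f)$. For halfspaces and labels $\pm1$, this error is four times the $0/1$ loss.

\paragraph{Lifts.} To handle reductions that discard examples, we allow $\vb$ to be less than uniform.

\begin{definition}[Lift]
For $0<\alpha\le1$, an \emph{$\alpha$-lift} is a pair of random vectors $\vb\in\{\pm1\}^n$ and $\vx\sim N(0,I_d)$ on one probability space, such that $\vb$ takes each value with probability at most $2^{-n}/\alpha$. The dimension $d$ is arbitrary. A \emph{lift} is a $1$-lift. A \emph{weight} is any random variable $\sigma\in[-1,1]$ on the same space.
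\end{definition}

\paragraph{Correlations.} For a bounded real random variable $\Phi$ on this space, define
\[
\cor_T(\Phi)=\sup_{\|\vv\|\le T}\big|\E[\Phi e^{\ii\vv\cdot\vx}]\big|,\qquad
\cor(\Phi)=\sup_{T}\cor_T(\Phi),\qquad
\cor_\calF(\Phi)=\sup_{f\in\calF}|\E[\Phi f(\vx)]|.
\]
Thus $\cor(\Phi)$ is the supremum of the correlations of $\Phi$ with cosines. The next two lemmas are proved in Appendix \ref{app:useful}.

\begin{lemma}\label{lem:transfer}
If $|\Phi|\le1$ and $0<\theta<1$, then $\cor_\calF(\Phi)\le C\,(\cor_{1/\theta^2}(\Phi)+\theta)\ln^2(e/\theta)$.
\end{lemma}

\begin{lemma}\label{lem:dim}
For every $\alpha$-lift, weight $\sigma$ and $T>0$, we have $\E_S\,\cor_T(\sigma\chi_S(\vb))\le4\sqrt{kH/n}$, where $H=\frac d2\ln(1+T^2)+\ln(2/\alpha)$.
\end{lemma}

\paragraph{Hermite Analysis.} Write $f^{\le D}$ and $f^{>D}$ for the parts of $f$ of Hermite degree at most $D$ and greater than $D$. The degree $j$ part of $e^{\ii\vv\cdot\vx}$ has squared norm $e^{-\|\vv\|^2}\|\vv\|^{2j}/j!$. Multiplying by $2^{j-D}$ and summing over $j$ gives
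\begin{equation}\label{eq:tail}
\E\big|(e^{\ii\vv\cdot\vx})^{>D}\big|^2\le 2^{-D}e^{\|\vv\|^2}.
\end{equation}

\begin{fact}[Hypercontractivity \cite{OD14}]\label{fact:hyper}
If $P$ is a complex polynomial of degree at most $D$ and $\vx$ is standard Gaussian, then $\E|P(\vx)|^4\le9^D(\E|P(\vx)|^2)^2$.
\end{fact}

\paragraph{Boxes and Exchangeability.} An \emph{$L$-box} is a product of $k$ sets of $L$ positive integers each. We identify it with $[L]^k$ through the increasing bijections.

\begin{fact}[\cite{Erd64}]\label{fact:erdos}
Fix $k$, $N$ and $\delta>0$, and let $n$ be large enough. For any family containing a $\delta$ fraction of the $k$-subsets of $[n]$, there are $k$ disjoint $N$-subsets of $[n]$ such that every set formed by taking one element from each belongs to the family.
\end{fact}

\begin{fact}[Product Ramsey theorem {\cite[Section 5.1]{GRS90}}]\label{fact:ramsey}
Fix $k$, $p\le L$ and a number of colors, and let $N$ be large enough. For every coloring of the $p$-boxes in $[N]^k$, there is an $L$-box whose $p$-boxes all have the same color.
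\end{fact}

\begin{fact}[Ryll-Nardzewski, see {\cite[Theorem 1.1]{Kal05}}]\label{fact:RN}
If an infinite sequence of random elements of a compact metric space has the same law as each of its subsequences, then it is exchangeable.
\end{fact}

\section{Exponential Loss for Every Lift}
In this section $V=\F_2^k$ and $N=2^k$. We first show that a map from $V$ to $\R^d$ which nearly preserves many additive quadruples is nearly constant on a large set. We use this to control the Fourier spectrum of an arbitrary family of waves indexed by $V$. Finally we embed $V$ among the $k$-subsets of $[n]$.

\begin{lemma}[Clustering Lemma]\label{lem:rigid}
Let $A\subseteq V$, let $\vv_p\in\R^d$ for $p\in A$, and let $r,\gamma>0$. Suppose that at least $\gamma N^3$ quadruples in $A^4$ satisfy
\[
p_1+p_2=p_3+p_4\qquad\text{and}\qquad\|(\vv_{p_1}-\vv_{p_2})-(\vv_{p_3}-\vv_{p_4})\|\le r.
\]
Then some ball of radius $16r$ contains $\vv_p$ for at least $(\gamma/4)^{19}N$ elements $p\in A$.
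\end{lemma}

\begin{proof}
Put $M=(4/\gamma)^5$. We need the following version of the Balog--Szemer\'edi--Gowers theorem. All claims are proved in Appendix \ref{app:omitted}.

\begin{claim}\label{claim:bsg}
There are a set $A'\subseteq A$ with $|A'|\ge\gamma N/4$ and sets $Z_h\subset\R^d$ of size at most $M$, for $h\in V$, with the following property. For all $p,p'\in A'$, the difference $\vv_p-\vv_{p'}$ is within $8r$ of some point $\vz(p,p')\in Z_{p+p'}$.
\end{claim}

The map $(p,p')\mapsto(p+p',\vz(p,p'))$ takes at most $NM$ values. By Cauchy--Schwarz, at least $|A'|^4/(NM)$ quadruples from $A'$ satisfy $p_1+p_2=p_3+p_4$ and $\vz(p_1,p_2)=\vz(p_3,p_4)$. For each of them, the identity
\[
2(\vv_{p_1}-\vv_{p_2})=\big[(\vv_{p_1}-\vv_{p_2})-(\vv_{p_3}-\vv_{p_4})\big]+(\vv_{p_1}-\vv_{p_4})+(\vv_{p_3}-\vv_{p_2})
\]
gives
\begin{equation}\label{eq:dilate}
\|2\vv_{p_1}-2\vv_{p_2}-\vz(p_1,p_4)-\vz(p_3,p_2)\|\le16r+8r+8r.
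\end{equation}
Since $V$ has characteristic two, $p_1+p_4$ and $p_3+p_2$ are the same element $h$. The tuple $(p_2,h,\vz(p_1,p_4),\vz(p_3,p_2))$ therefore takes at most $N^2M^2$ values. One value is shared by at least $|A'|^4/(NM)^3\ge(\gamma/4)^{19}N$ of our quadruples. These have distinct first entries, because $p_1$, $p_2$ and $h$ determine the quadruple. By \eqref{eq:dilate}, their vectors $\vv_{p_1}$ lie in one ball of radius $16r$.
\end{proof}

For $F:V\to\mathbb C$, let $\widehat F(\xi)=\E_{p\in V}F(p)(-1)^{\xi\cdot p}$.

\begin{lemma}[Spectrum Lemma]\label{lem:spectrum}
Fix $\vv_p\in\R^d$ and complex numbers $|\omega_p|\le1$ for $p\in V$. Consider the random function $F(p)=\omega_pe^{\ii\vv_p\cdot\vx}$, where $\vx\sim N(0,I_d)$. There is a deterministic set $\calL\subseteq V$ with $|\calL|\le2^{k/2}$ such that
\[
\E\max_{\xi\notin\calL}|\widehat F(\xi)|\le C\,2^{-k/16000}.
\]
\end{lemma}

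\begin{proof}
Let $\ell=\lfloor k/4000\rfloor$. Since $|\widehat F|\le1$, we may assume $\ell\ge1$. Set
\[
\gamma=2^{-\ell},\qquad r=\sqrt{2\ln(1/\gamma)},\qquad\delta=(\gamma/4)^{19},\qquad D=552\ell.
\]
A \emph{cluster} is a set of at least $\delta N$ points of $V$ whose vectors lie in a ball of radius $16r$. Remove clusters one at a time until the remaining set $A_0$ contains none. At most $1/\delta$ clusters are removed. We bound the contributions of $A_0$ and of the clusters separately.

Let $F_0=F\cdot1_{A_0}$. Expanding the fourth power and using $\E e^{\ii\vv\cdot\vx}=e^{-\|\vv\|^2/2}$, we get
\[
\E\sum_\xi|\widehat{F_0}(\xi)|^4\le\frac1{N^3}\sum_{\substack{p_1,\dots,p_4\in A_0\\p_1+p_2=p_3+p_4}}e^{-\|\vv_{p_1}-\vv_{p_2}-\vv_{p_3}+\vv_{p_4}\|^2/2}\le\gamma+e^{-r^2/2}=2\gamma.
\]
The second inequality is Lemma \ref{lem:rigid}, as $A_0$ contains no cluster. Hence $\E\max_\xi|\widehat{F_0}(\xi)|\le(2\gamma)^{1/4}$.

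Now let $A$ be a cluster whose ball has center $\vz$. The coefficient of $F\cdot1_A$ at $\xi$ has the same modulus as
\[
f_\xi(\vx)=\E_{p\in V}\big[1_A(p)\,\omega_p(-1)^{\xi\cdot p}e^{\ii(\vv_p-\vz)\cdot\vx}\big].
\]
Parseval's identity on $V$, together with \eqref{eq:tail}, gives
\[
\sum_\xi\E|f_\xi^{\le D}|^2\le1,\qquad\sum_\xi\E|f_\xi^{>D}|^2\le2^{-D}e^{256r^2}=2^{-40\ell}.
\]
Put into $\calL$ every $\xi$ with $\E|f_\xi^{\le D}|^2>2^{-k/2}/\delta$. Each cluster adds at most $\delta2^{k/2}$ elements, so $|\calL|\le2^{k/2}$. By Fact \ref{fact:hyper}, $\sum_{\xi\notin\calL}\E|f_\xi^{\le D}|^4\le9^D2^{-k/2}/\delta$. Therefore
\[
\E\max_{\xi\notin\calL}|f_\xi|\le3^{D/2}2^{-k/8}\delta^{-1/4}+2^{-20\ell}=O(2^{-20\ell}),
\]
where we used $3^{D/2}\le2^{438\ell}$, $k/8\ge500\ell$ and $\delta^{-1/4}=O(2^{5\ell})$. There are $O(2^{19\ell})$ clusters, so together they contribute $O(2^{-\ell})$. The total is $O(2^{-\ell/4})$.
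\end{proof}

Note that the maximum is inside the expectation. The lemma thus applies to a frequency $\xi$ that depends on $\vx$ in any way, which is what lets us treat arbitrary lifts.

\begin{theorem}\label{thm:exp}
Let $c_0=2^{-17}$, $n\ge2k$ and $\alpha\ge2^{-c_0n}$. For every $\alpha$-lift and every weight $\sigma$,
\[
\E_S\,\cor(\sigma\chi_S(\vb))\le C\,2^{-c_0k}\qquad\text{and}\qquad\E_S\,\cor_\calF(\sigma\chi_S(\vb))\le Ck^2\,2^{-c_0k}.
\]
\end{theorem}

\begin{proof}
The second bound follows from the first by Lemma \ref{lem:transfer} with $\theta=2^{-c_0k}$. For the first, fix arbitrary $\vv_S\in\R^d$ and $|\omega_S|=1$. It suffices to bound the modulus of $\Gamma=\E_S\,\E[\sigma\chi_S(\vb)\omega_Se^{\ii\vv_S\cdot\vx}]$.

Let $I=(i_{j,0},i_{j,1})_{j\le k}$ be a uniformly random tuple of $2k$ distinct indices, independent of everything else. For $p\in V$ let $S(p)=\{i_{1,p_1},\dots,i_{k,p_k}\}$, which is a uniformly random $k$-set. Define $\xi(I,\vb)\in V$ by $(-1)^{\xi_j}=b_{i_{j,0}}b_{i_{j,1}}$. Then $\chi_{S(p)}(\vb)=\chi_{S(0)}(\vb)(-1)^{\xi\cdot p}$. With $F_I(p)=\omega_{S(p)}e^{\ii\vv_{S(p)}\cdot\vx}$, averaging over $p$ gives
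\[
|\Gamma|=\big|\E\big[\sigma\chi_{S(0)}(\vb)\,\widehat{F_I}(\xi(I,\vb))\big]\big|\le\Pr[\xi(I,\vb)\in\calL_I]+C\,2^{-k/16000},
\]
where $\calL_I$ is the set that Lemma \ref{lem:spectrum} assigns to $F_I$. If $\vb$ is uniform, then $\xi(I,\vb)$ is uniform for each $I$, and the probability is at most $2^{-k/2}$. The following claim, applied to the sets $E_I=\{\vb:\xi(I,\vb)\in\calL_I\}$, covers the general case.

\begin{claim}\label{claim:sample}
For each tuple $I$, let $E_I\subseteq\{\pm1\}^n$ have density at most $2^{-k/2}$ and depend only on the coordinates in $I$. Under the hypotheses of the theorem, $\Pr[\vb\in E_I]\le3\cdot2^{-c_0k}$.
\end{claim}

This completes the proof.
\end{proof}

\section{The Optimal Lift}\label{sec:sharp}
We now fix $k\ge2$ and let $n$ grow. With Section \ref{sec:red} in mind, we treat $m$ points of the cube at once. For $\vb^1,\dots,\vb^m$ and a nonempty $A\subseteq[m]$, let $\vb^A$ be the coordinatewise product of the $\vb^l$ with $l\in A$. Sums over $A$ run over nonempty sets. Put
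\[
\rho_1=(2/\pi)^k,\qquad\rho_m=(2/\pi)^{k-2}\quad\text{for }m\ge2.
\]

A \emph{Gaussian array} is a centered jointly Gaussian family $(X_u)_{u\in[N]^k}$ with any covariance. Its \emph{phase law} on a box is the joint law of the variables $e^{\ii X_u}$ in that box. We compare phase laws in the Wasserstein distance, the infimum over couplings of $\E\max_u|e^{\ii X_u}-e^{\ii X'_u}|$. This distance metrizes weak convergence of laws on a finite-dimensional torus, and the space of such laws is compact. An array is \emph{canonical} if
\[
X_u=\sum_{J\subseteq[k]}s_J\,g_{J,u_J},
\]
where $s_J\ge0$ are constants, $u_J=(u_j)_{j\in J}$, and the $g_{J,u_J}$ are independent standard normals.

\begin{lemma}\label{lem:canon}
For all $k$, $L$ and $\delta>0$ there is $N$ such that every Gaussian array on $[N]^k$ has an $L$-box on which its phase law is within $\delta$ of that of a canonical array.
\end{lemma}

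\begin{proof}
Suppose there are counterexamples for every $N$. The restriction of a counterexample to a box is again a counterexample. Given $\ell$, color each $p$-box by its phase law, using a finite partition of the space of laws into cells of diameter at most $1/\ell$. Apply Fact \ref{fact:ramsey} for $p=1,\dots,\ell$ in turn, starting from a large enough $N$. We obtain a counterexample $X^\ell$ on $[\ell]^k$ in which, for each $p\le\ell$, the phase laws on any two $p$-boxes are within $1/\ell$.

Pass to a subsequence along which the phase law on $[p]^k$ converges for every $p$. The limits define an infinite array $U$ of unit complex numbers that has the same law on all $p$-boxes, for each $p$. In each of the $k$ directions, the sequence of slices of $U$ therefore satisfies the hypothesis of Fact \ref{fact:RN}. So for every $M$, the law of $U$ on $[M]^k$ is invariant under the group $G$ that permutes each of the $k$ factors $[M]$ separately.

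Fix $M$ large in terms of $k$, $L$ and $\delta$. Let $Y^\ell$ be the Gaussian array on $[M]^k$ whose covariance is the average over $G$ of the permuted covariances of $X^\ell$ on $[M]^k$. For an integer vector $a$ indexed by $[M]^k$,
\[
\E e^{\ii a\cdot Y^\ell}=\prod_{\pi\in G}\big(\E e^{\ii(\pi a)\cdot X^\ell}\big)^{1/|G|}.
\]
By the invariance of $U$, every expectation on the right tends to $\E\prod_uU_u^{a_u}$. Thus the phase law of $Y^\ell$ also converges to the law of $U$. Fix $\ell$ so large that the phase laws of $X^\ell$ and $Y^\ell$ on $[L]^k$ are within $\delta/2$.

The covariance of $Y^\ell_u$ and $Y^\ell_{u'}$ depends only on the set of positions where $u$ and $u'$ agree. Let $B$ be the $M\times M$ matrix with all entries $1/M$. The covariance matrix is then a linear combination of the matrices $\bigotimes_{j\in J}(I-B)\otimes\bigotimes_{j\notin J}B$. These are mutually orthogonal projections, so the coefficients are nonnegative. It follows that $Y^\ell_u=\sum_Js_J\tilde g_{J,u_J}$ in law, where the arrays $\tilde g_J$ are independent and have covariance $(I-B)^{\otimes J}$.

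On $[L]^J$ these covariances tend to the identity as $M\to\infty$. By our choice of $M$, the variables $\tilde g_{J,u_J}$ with $u\in[L]^k$ are jointly within $\delta/4$, in total variation, of independent standard normals. This choice does not depend on the $s_J$. Hence the phase law of $Y^\ell$ on $[L]^k$ is within $\delta/2$ of a canonical one, and $X^\ell$ is not a counterexample.
\end{proof}

\begin{lemma}\label{lem:canonbound}
Let $L\ge k$ be prime. Let $X$ be a canonical array on $[L]^k$, coupled in any way with independent uniform signs $b^l_{j,a}$, where $l\in[m]$, $j\in[k]$ and $a\in[L]$. Then
\[
\E\sum_A\Big|\E_{u\in[L]^k}\,e^{\ii X_u}\prod_{j=1}^kb^A_{j,u_j}\Big|\le\rho_m+o(1).
\]
Here $o(1)$ depends only on $k$, $m$ and $L$, and tends to zero as $L\to\infty$.
\end{lemma}

\begin{proof}
The sum is at most $2^m$, so it suffices to bound it with probability $1-o(1)$. The term $J=\emptyset$ is a common phase and can be dropped. Write $e^{\ii X_u}=W_u\prod_jz_{j,u_j}$, where $z_{j,a}=\exp(\ii s_{\{j\}}g_{\{j\},a})$ and $W_u$ collects the terms with $|J|\ge2$. The mean $w=\E W_u\in[0,1]$ does not depend on $u$.

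We first replace $W_u$ by $w$. Identify $[L]$ with $\F_L$, and partition $\F_L^k$ into cosets of the plane $\{(a+a'j)_{j\le k}:a,a'\in\F_L\}$. Two distinct points of a coset agree in at most one position, so the $L^2$ variables $W_u$ in a coset are independent. Fix numbers $\zeta_{j,a}\in\{\pm1\pm\ii\}$. By Hoeffding's inequality, the average of $(W_u-w)\prod_j\zeta_{j,u_j}$ over a coset exceeds $L^{-1/4}$ in modulus with probability at most $4\exp(-c\,2^{-k}L^{3/2})$. Take a union bound over the cosets and the $4^{kL}$ choices of $\zeta$. With probability $1-o(1)$,
\[
\Big|\E_u(W_u-w)\prod_j\zeta_{j,u_j}\Big|\le L^{-1/4}
\]
for all these $\zeta$. By multilinearity the bound extends to all $\zeta$ with $|\zeta_{j,a}|\le1$, and in particular to $\zeta_{j,a}=b^A_{j,a}z_{j,a}$. The sum in the lemma is then at most
\[
\sum_A\prod_{j=1}^k|\lambda_{j,A}|+o(1),\qquad\text{where }\lambda_{j,A}=\E_{a\in[L]}\,b^A_{j,a}z_{j,a}.
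\]
The constant $2/\pi$ enters through the following inequality.

\begin{claim}\label{claim:2pi}
For all real $s$ and $\phi$, the variable $Y=\cos(sg+\phi)$ satisfies $\E|Y-\E Y|\le2/\pi$.
\end{claim}

For fixed $j$ and $\phi$, the variables $Y_a=\mathrm{Re}(e^{\ii\phi}z_{j,a})$ are independent copies of such a $Y$, and
\[
\mathrm{Re}(e^{\ii\phi}\lambda_{j,A})\le\E_a|Y_a-\E Y|+|\E_ab^A_{j,a}|.
\]
By Claim \ref{claim:2pi} and Chebyshev's inequality, the right side is at most $2/\pi+2L^{-1/4}$ except with probability $O(L^{-1/2})$. Apply this at $\lceil L^{1/4}\rceil$ equally spaced angles $\phi$. With probability $1-o(1)$ we get $|\lambda_{j,A}|\le2/\pi+o(1)$ for all $j$ and $A$. This settles the case $m=1$.

For $m\ge2$ and each $j$, the Gram matrix of the vectors $(b^A_{j,a}/\sqrt L)_{a\in[L]}$ is $I+o(1)$ with probability $1-o(1)$. In that event $\sum_A|\lambda_{j,A}|^2\le1+o(1)$. Now use Cauchy--Schwarz on the factors $j=1,2$ and the bound $2/\pi+o(1)$ on the others.
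\end{proof}

\begin{theorem}\label{thm:sharp}
For all $k\ge2$, $m\ge1$ and $\delta>0$ there is $n_0$ such that the following holds for $n\ge n_0$. Let $\vb^1,\dots,\vb^m$ be independent uniform points of $\{\pm1\}^n$, coupled in any way with a standard Gaussian $\vx$ of any dimension and with weights $\sigma_A$. Let $\Phi_S=\sum_A\sigma_A\chi_S(\vb^A)$. Then $\cor(\Phi_S)\le\rho_m+\delta$ for all but a $\delta$ fraction of the $k$-sets $S$.
\end{theorem}

\begin{proof}
Choose a prime $L$ for which the error term in Lemma \ref{lem:canonbound} is at most $\delta/8$. Let $N$ be given by Lemma \ref{lem:canon} with accuracy $2^{-m}\delta/8$.

Suppose that a $\delta$ fraction of the sets $S$ have a vector $\vv_S$ with $|\E[\Phi_Se^{\ii\vv_S\cdot\vx}]|>\rho_m+\delta$. Round the arguments of these complex numbers to a finite set. We find one unit complex number $\omega$ such that
\begin{equation}\label{eq:large}
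\mathrm{Re}\,\big(\omega\,\E[\Phi_Se^{\ii\vv_S\cdot\vx}]\big)>\rho_m+\delta/2
\end{equation}
for a $\delta'$ fraction of the sets, where $\delta'>0$ does not depend on $n$ or on the coupling. For large $n$, Fact \ref{fact:erdos} gives $k$ disjoint $N$-sets all of whose transversals $S(u)$, $u\in[N]^k$, satisfy \eqref{eq:large}.

Apply Lemma \ref{lem:canon} to the array $X_u=\vv_{S(u)}\cdot\vx$. After extending the probability space, we have an $L$-box and a canonical array $X'$ on it with $\E\max_u|e^{\ii X_u}-e^{\ii X'_u}|\le2^{-m}\delta/8$. The box is deterministic, so the bits that it involves are independent and uniform. Averaging \eqref{eq:large} over the box and applying Lemma \ref{lem:canonbound} gives
\[
\rho_m+\delta/2<\E\sum_A\big|\E_u\,\chi_{S(u)}(\vb^A)e^{\ii X'_u}\big|+\delta/8\le\rho_m+\delta/4,
\]
which is a contradiction.
\end{proof}

We now show that a coordinatewise lift meets this bound.

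\begin{corollary}[Optimal Correlation]\label{cor:sharp}
Let $k\ge2$.
\begin{enumerate}
\item $\lim_{n\to\infty}\sup\,\E_S\,\cor(\chi_S(\vb))=(2/\pi)^k$, where the supremum is over all lifts.
\item For $n\ge n_0(k)$, every lift has $\E_S\,\cor_\calF(\chi_S(\vb))\le Ck^2(2/\pi)^k$.
\item For every $n\ge k$ there is a lift under which each $k$-set $S$ has a unit vector $\vw_S$ with $|\E[\chi_S(\vb)\relu(\vw_S\cdot\vx)]|\ge ck^{-2}(2/\pi)^k$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem \ref{thm:sharp} with $m=1$ gives the upper bound in the first part. Lemma \ref{lem:transfer} with $\theta=(2/\pi)^k$ then gives the second part.

For the lower bounds, take $d=n$ and $b_j=\sgn(\sin(Tx_j))$ with $T>0$. This function of $x_j$ is odd almost everywhere. So $\vb$ is uniform, and $\E[b_je^{\ii tx_j}]=\ii h(t)$, where $h(t)=\E[\sgn(\sin Tg)\sin tg]$. The Fourier series of $|\sin|$ gives
\[
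h(T)=\E|\sin Tg|=\frac2\pi-\frac4\pi\sum_{j\ge1}\frac{e^{-2j^2T^2}}{4j^2-1}\ge\frac2\pi\big(1-e^{-2T^2}\big).
\]
Since $\cor(\chi_S(\vb))\ge h(T)^k$, letting $T\to\infty$ completes the first part.

For the third part, first let $k$ be even and put $Z=\sum_{j\in S}x_j$. Then $\chi_S(\vb)$ is orthogonal to $1$ and to $Z$, and $\E[\chi_S(\vb)\cos tZ]=(-1)^{k/2}h(t)^k$. The formula $\relu(Z)=\frac Z2+\frac1\pi\int_0^\infty\frac{1-\cos tZ}{t^2}\,dt$ yields
\[
\big|\E[\chi_S(\vb)\relu(Z/\sqrt k)]\big|=\frac1{\pi\sqrt k}\int_0^\infty\frac{h(t)^k}{t^2}\,dt.
\]
The integrand is nonnegative. Take $T=\sqrt{\ln(4k)}$. As $h$ is $1$-Lipschitz, we have $h\ge\frac2\pi(1-\frac1{2k})$ on $[T,T+\frac1{4k}]$. The correlation is therefore $\Omega\big((2/\pi)^k/(k^{3/2}\ln(4k))\big)$.

For odd $k$, add a coordinate $x_0$ and use the uniform bits $b_0b_1,\dots,b_0b_n$. Their parity on $S$ is the parity of the original bits on $S\cup\{0\}$, so the even case applies with $k+1$.
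\end{proof}

\section{Limits of Local Reductions}\label{sec:red}
\paragraph{Local Reductions.} Fix a noise rate $\eta\in[0,1/2]$. Let $P_S$ be the law of $m$ independent examples $(\vb^l,y^l)$, where $\vb^l$ is uniform and $y^l$ is $\chi_S(\vb^l)$, flipped with probability $\eta$. Let $P_0$ be the corresponding law with uniformly random labels.

\begin{definition}
An \emph{$m$-local reduction} is a randomized map, not depending on $S$, that reads $m$ examples and either rejects or outputs a pair $(\vx,y)\in\R^d\times[-1,1]$. Its \emph{rate} is the probability that it accepts under $P_0$. It has \emph{error} $\tau$ if, for every $S$, its output under $P_S$, conditioned on acceptance, is within total variation distance $\tau$ of a distribution $\D_S$ on $\R^d\times[-1,1]$ with marginal $N(0,I_d)$.
\end{definition}

The map may take any amount of time. It is applied to fresh batches of examples, and its outputs are handed to a learner. This is of no use if the learner can give the same answer for almost every $S$, which leads to the following weak requirement.

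\begin{definition}
The reduction is \emph{$(\epsilon,\beta)$-informative} for a nonempty class $\calC\subseteq\calF$ if every $f\in\calC$ has $\err_{\D_S}(f)>\opt_{\D_S}(\calC)+\epsilon$ for at least a $\beta$ fraction of the $k$-sets $S$.
\end{definition}

Each call to the learner in \cite{GKK19} uses a $1$-local reduction with rate $1$ and error $0$. For constant $\eta<1/2$ and large $n$, it is $(2^{-O(k)},1/2)$-informative for unbiased ReLUs.

\begin{theorem}\label{thm:red}
There are constants $c_1,C>0$ such that the following holds. Let $n\ge2k$ and $\epsilon,\beta\in(0,1/2]$. Consider an $m$-local reduction with rate $\alpha\ge\binom nk^{-c_1}$ and error $\tau\le c_1(\epsilon\beta)^2$. If it is $(\epsilon,\beta)$-informative for some $\calC\subseteq\calF$, then
\[
k\le C\Big(m+\log\frac1{\epsilon\beta}\Big)\qquad\text{and}\qquad n\le d\cdot\Big(\frac{2^m}{\epsilon\beta}\Big)^C.
\]
If moreover $\alpha=1$, $\tau=0$, $k\ge2$ and $n\ge n_0(k,m)$, then $\epsilon\beta\le Ck^2(2/\pi)^k$.
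\end{theorem}

\begin{proof}
We compare each $\D_S$ with one distribution $\D_0$ that comes from random labels. Put $y^A=\prod_{l\in A}y^l$. The density of $P_S$ with respect to $P_0$ is
\[
L_S=\prod_{l=1}^m\big(1+(1-2\eta)y^l\chi_S(\vb^l)\big)=1+\sum_A(1-2\eta)^{|A|}y^A\chi_S(\vb^A).
\]
Under $P_0$, the functions $L_S-1$ are pairwise orthogonal and have squared norm at most $2^m$. Let $Q$ be the joint law of input and output under $P_0$, conditioned on acceptance. Under $Q$, the density of the input with respect to $P_0$ is at most $1/\alpha$, so its squared norm is at most $1/\alpha$. Bessel's inequality and Cauchy--Schwarz give
\begin{equation}\label{eq:kappa}
\E_S|\E_QL_S-1|\le\kappa\quad\text{and}\quad\E_Q|\E_SL_S-1|\le\kappa,\qquad\text{where }\kappa^2=\frac{2^m}{\alpha\binom nk}.
\end{equation}

Under $P_S$, the joint law conditioned on acceptance is $L_SQ/\E_QL_S$. So the output marginal of the measure $L_SQ$ differs from $\D_S$ by total mass at most $2\tau+\kappa$, on average over $S$. By the second bound in \eqref{eq:kappa}, the law of $\vx$ under $Q$ is within total variation distance $\tau+\kappa$ of $N(0,I_d)$. Extend $Q$ by an exactly Gaussian vector $\vx'$ with $Q[\vx'\ne\vx]\le\tau+\kappa$. Using \eqref{eq:kappa} again, $\E_S\E_Q[L_S1_{\vx'\ne\vx}]\le\tau+2\kappa$.

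Let $\D_0$ be the law of $(\vx',y)$ under $Q$, and define
\[
h_S(\vx)=\tfrac12\big(\E_{\D_S}[y\mid\vx]-\E_{\D_0}[y\mid\vx]\big),\qquad\Phi_S=y\,(L_S-1)=\sum_A\sigma_A\chi_S(\vb^A),
\]
where $\sigma_A=(1-2\eta)^{|A|}y^Ay$. Under $Q$, each $(\vb^A,\vx')$ is an $\alpha$-lift and each $\sigma_A$ is a weight. By the previous paragraph, $\E_{\D_S}[ye^{\ii\vv\cdot\vx}]$ equals $\E_Q[L_S\,ye^{\ii\vv\cdot\vx'}]$ up to an error whose supremum over $\vv$ has mean $O(\tau+\kappa)$ over $S$. Subtracting $\E_Q[ye^{\ii\vv\cdot\vx'}]$ gives, for every $T$,
\[
\E_S\,\cor_T(h_S)\le\E_S\,\cor_T(\Phi_S)+O(\tau+\kappa),
\]
where the correlations of $\Phi_S$ are taken with respect to $\vx'$.

The distributions $\D_S$ and $\D_0$ have the same marginal. Thus $\err_{\D_S}(f)-\err_{\D_0}(f)$ equals $-4\E[h_Sf]$ plus a term that does not depend on $f$. Fix $\theta\in(0,1)$ and choose $f_0\in\calC$ with $\err_{\D_0}(f_0)\le\opt_{\D_0}(\calC)+\theta$. Then
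\[
\err_{\D_S}(f_0)-\opt_{\D_S}(\calC)\le8\,\cor_\calF(h_S)+\theta.
\]
The left side has mean at least $\epsilon\beta$, because the reduction is informative. By Lemma \ref{lem:transfer}, there is an absolute constant $C_1$ with
\begin{equation}\label{eq:main}
\epsilon\beta\le C_1\big(\E_S\,\cor_{1/\theta^2}(\Phi_S)+\kappa+\tau+\theta\big)\ln^2(e/\theta).
\end{equation}

Take $\theta=c_1(\epsilon\beta)^2$, with $c_1\le c_0$ small enough that $3C_1\theta\ln^2(e/\theta)\le\epsilon\beta$. Since $\tau\le\theta$, inequality \eqref{eq:main} forces
\[
\theta\le\E_S\,\cor_{1/\theta^2}(\Phi_S)+\kappa.
\]
From $\max(2^k,n)\le\binom nk\le\min(2^n,n^k)$ we get $\alpha\ge2^{-c_0n}$, $\ln(1/\alpha)\le k\ln n$ and $\kappa\le2^m\min(2^{-k/4},n^{-1/4})$. Applying Theorem \ref{thm:exp} to each term of $\Phi_S$ gives $\theta\le C\,2^{m-c_0k}$, which is the bound on $k$. Applying Lemma \ref{lem:dim} instead gives
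\[
\theta\le C\,2^m\Big(\sqrt{k\,(d\ln(2/\theta)+k\ln n)/n}+n^{-1/4}\Big).
\]
Together with the bound on $k$, this gives the bound on $n$.

For the last assertion, use \eqref{eq:main} with $\theta=(2/\pi)^k$. When $\alpha=1$, the points $\vb^l$ are independent and uniform under $Q$. For large $n$ we then have $\kappa\le\theta$, and Theorem \ref{thm:sharp} gives $\E_S\,\cor(\Phi_S)\le\rho_m+\theta=O(\theta)$.
\end{proof}

\noindent\textbf{Remark}: If $\beta\ge\epsilon$ and $m=O(\log(1/\epsilon))$, there are only $\binom nk\le(d/\epsilon)^{O(\log(1/\epsilon))}$ parities to try. If $\beta\ge1/\poly(d/\epsilon)$ and $m=O(\log(d/\epsilon))$, the number is still quasi-polynomial in $d/\epsilon$. The last assertion of the theorem shows that, for large $n$, reading any fixed number of examples does not improve the base $2/\pi$. Some bound on $m$ is necessary, since at a constant noise rate an unbounded map can recover $S$ from $O(\log\binom nk)$ examples.

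\section{Conclusions and Open Problems}
Every Gaussian lift loses a factor exponential in the size of the parity, and for large $n$ the best base is $2/\pi$. As a result, local reductions from parity cannot reach the lower bounds that are known under LWE.

Our constant $c_0$ is very small, and our proof gives no explicit value for $n_0(k)$. Is the correlation at most $(2/\pi+o(1))^k$ as soon as $n/k\to\infty$? Theorem \ref{thm:red} also leaves some reductions untouched. It does not cover a map chosen using many earlier examples, and it says little when $m\gg k$ grows with $n$. Nor does it rule out a lift designed for a very thin family of parities. We do not know whether, under every lift, the total number of parities with $\cor(\chi_S(\vb))\ge\epsilon$ is at most $n^{O(\log(1/\epsilon))}$.

\appendix
\section{Useful Properties}\label{app:useful}

\begin{proof}[Proof of Lemma \ref{lem:transfer}]
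Put $\lambda=\cor_{1/\theta^2}(\Phi)$ and $R=\sqrt{2\ln(e/\theta)}$. Taking $\vv=0$ shows that $|\E\Phi|\le\lambda$. Given $a\in\R$, let $\psi$ be the indicator of $[a,\infty)\cap[-R,R]$ convolved with the uniform density on $[-\theta,\theta]$. Then $\E|\psi(g)-1_{g\ge a}|=O(\theta)$, and the Fourier transform of $\psi$ satisfies
\[
|\widehat\psi(t)|\le\min\Big(2R,\ \frac2{|t|},\ \frac2{\theta t^2}\Big).
\]
The integral of this bound is $O(\ln(e/\theta))$ over $|t|\le1/\theta^2$ and $O(\theta)$ over the rest of the line. By Fourier inversion, for every unit vector $\vw$,
\[
|\E[\Phi\,1_{\vw\cdot\vx\ge a}]|\le O\big(\lambda\ln(e/\theta)+\theta\big).
\]
This covers halfspaces. A ReLU $f\in\calF$ satisfies $f(\vx)=\int_0^\infty1_{f(\vx)\ge t}\,dt$, and each integrand is the indicator of a halfspace or a constant. Apply the last bound for $t\le R+1$. The remaining $t$ contribute at most $\int_R^\infty\Pr[g\ge t]\,dt\le\theta$.
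\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dim}]
Let $s$ be a random sign whose conditional mean given $(\vb,\vx,\sigma)$ is $\sigma$. Let $\tilde\vx=\vx+\vz/T$, where $\vz$ is an independent standard Gaussian vector. Then $\E[s\chi_Se^{\ii\vv\cdot\tilde\vx}]=e^{-\|\vv\|^2/(2T^2)}\E[\sigma\chi_Se^{\ii\vv\cdot\vx}]$. With $\mu_S=\E[\chi_S(\vb)\mid\tilde\vx,s]$, it follows that $\cor_T(\sigma\chi_S)\le\sqrt e\,\E|\mu_S|$.

The expected relative entropy of $\vb$ given $(\tilde\vx,s)$, with respect to the uniform distribution, is at most
\[
\ln(1/\alpha)+I(\vb;\tilde\vx,s)\le\ln(1/\alpha)+I(\vx;\tilde\vx)+\ln2=H.
\]
Take $\lfloor n/k\rfloor\ge n/(2k)$ disjoint $k$-sets. Their parities are independent under the uniform distribution. Superadditivity of relative entropy and Pinsker's inequality give $\sum\E\mu_S^2\le2H$, where the sum is over these sets. Choosing the sets at random, we obtain $\E_S\E\mu_S^2\le4kH/n$. The lemma follows by Cauchy--Schwarz, since $2\sqrt e\le4$.
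\end{proof}

\section{Omitted Proofs}\label{app:omitted}

\begin{proof}[Proof of Claim \ref{claim:bsg}]
For each $h\in V$, choose a pair $(p_3,p_4)$ with sum $h$ that ends as many of the given quadruples as possible. Put $\vw_h=\vv_{p_3}-\vv_{p_4}$, or $\vw_h=0$ if there is no such pair. There are at most $N$ pairs with sum $h$, so the set
\[
G=\{(p,q)\in A^2:\|\vv_p-\vv_q-\vw_{p+q}\|\le r\}
\]
has at least $\gamma N^2$ elements.

Let $U_q=\{p:(p,q)\in G\}$. Call an ordered pair $(p,p')$ \emph{poor} if fewer than $(\gamma/4)^2N$ of the sets $U_q$ contain both points. For a uniform $q\in V$ we have $\E|U_q|^2\ge\gamma^2N^2$, and the expected number of poor pairs in $U_q^2$ is at most $\gamma^2N^2/16$. Hence for some $U=U_q$, the quantity $|U|^2$ exceeds eight times the number of poor pairs in $U^2$ by at least $\gamma^2N^2/2$. So $|U|\ge\gamma N/2$, and at most $|U|^2/8$ pairs in $U^2$ are poor. Let $A'$ consist of the points of $U$ that form a poor pair with at most $|U|/4$ points of $U$. Then $|A'|\ge|U|/2\ge\gamma N/4$.

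Let $p,p'\in A'$. At least $|U|/2$ points $p''$ are poor with neither of them. This gives at least $(\gamma/4)^5N^3=N^3/M$ triples $(q,p'',q')$ for which $(p,q)$, $(p'',q)$, $(p'',q')$ and $(p',q')$ all lie in $G$. They give distinct tuples
\[
(h_1,h_2,h_3,h_4)=(p+q,\ p''+q,\ p''+q',\ p'+q').
\]
Each tuple has sum $p+p'$ and satisfies
\[
\|\vv_p-\vv_{p'}-(\vw_{h_1}-\vw_{h_2}+\vw_{h_3}-\vw_{h_4})\|\le4r.
\]
Let $Z_h$ be a maximal subset of $\{\vv_p-\vv_{p'}:p,p'\in A',\ p+p'=h\}$ whose points are more than $8r$ apart. Distinct points of $Z_h$ use disjoint sets of tuples, and only $N^3$ tuples have sum $h$. Thus $|Z_h|\le M$. By maximality, every such difference is within $8r$ of $Z_h$.
\end{proof}

\begin{proof}[Proof of Claim \ref{claim:sample}]
Let $B$ be the set of points of the cube that lie in $E_I$ for at least a $2^{-k/8}+2^{-k}$ fraction of the tuples $I$. Put $\nu=2^{-12}$ and $t=\lceil\nu n/(2k)\rceil$, and draw independent tuples $I_1,\dots,I_t$. Call $I_s$ \emph{fresh} if at most $k/4$ of its entries occur in earlier tuples. Those tuples cover at most $\nu n$ indices. Given them, $I_s$ fails to be fresh with probability at most $2^{2k}\nu^{k/4}=2^{-k}$.

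Consider the event that all the tuples are fresh and a given point lies in every $E_{I_s}$. For a fixed point of $B$, it has probability at least $2^{-kt/8}$. For fixed fresh tuples and a uniform point, it has probability at most $2^{-kt/4}$. Indeed, given the coordinates in earlier tuples, $E_{I_s}$ has probability at most $2^{k/4}2^{-k/2}$. So the density of $B$ is at most $2^{-kt/8}\le2^{-2c_0n}$, and $\Pr[\vb\in B]\le2^{-c_0n}$. We conclude that $\Pr[\vb\in E_I]\le2^{-c_0n}+2^{-k/8}+2^{-k}$.
\end{proof}

\begin{proof}[Proof of Claim \ref{claim:2pi}]
Let $q=e^{-s^2/2}$. Then $\E\cos(j(sg+\phi))=q^{j^2}\cos j\phi$, and in particular $\mu=\E Y=q\cos\phi$. Also
\[
\mathrm{Var}\,Y=\tfrac12(1-q^2)(1-q^2\cos2\phi)\le\tfrac12(1-q^4).
\]
If $q\ge2/3$, this is at most $65/162<4/\pi^2$, and the claim follows from Cauchy--Schwarz.

Let $q<2/3$, and put $\nu=(1-\mu^2)^{3/2}\ge(5/9)^{3/2}>0.4$. Expand $|\cos t-\mu|=\sum_{j\ge0}a_j\cos jt$. Direct integration gives
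\[
a_0=\frac2\pi\Big(\sqrt{1-\mu^2}+\mu\arcsin\mu\Big),\qquad a_1=-\frac2\pi\Big(\arcsin\mu+\mu\sqrt{1-\mu^2}\Big),\qquad a_2=\frac{4\nu}{3\pi}.
\]
The function has total variation $4$ over a period, so $|a_j|\le4/(\pi j)$. Note that $a_0+a_1\mu=2\nu/\pi$ and $q^4\cos2\phi=2q^2\mu^2-q^4$. Therefore
\[
\E|Y-\mu|=\sum_{j\ge0}a_jq^{j^2}\cos j\phi\le\frac2\pi\Big[\nu\Big(1+\frac43q^2\mu^2\Big)-\frac23\Big(\nu q^4-\sum_{j\ge3}q^{j^2}\Big)\Big].
\]
We have $\nu(1+\frac43q^2\mu^2)\le(1-\mu^2)(1+\mu^2)\le1$. We also have $\sum_{j\ge3}q^{j^2}\le3q^9\le3(2/3)^5q^4<0.4\,q^4<\nu q^4$. The bracket is thus at most $1$.
\end{proof}

\end{document}
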